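# An Optimal Convex Approximation of the Multi-Commodity Dynamic Traffic Assignment with Shared Speed Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-commodity Dynamic Traffic Assignment (DTA) problem on the Cell Transmission Model (CTM) when all commodities in a cell must share one speed limit. The known convex relaxation of the multi-commodity DTA is tight if every commodity can be slowed down separately. We determine the worst-case increase in total travel time when this is not possible. Let $n$ be the entry capacity of the network divided by its smallest cell capacity, and let every road be widened by a factor $\rho$, where $M<\rho<M+1$ for an integer $M\ge1$. We give a convex program whose solution uses only ramp metering and routing, keeps the widened network in free flow, and costs $O(n^{1/M})$ times the relaxed optimum of the original network. The bound holds for every topology, inflow profile, horizon, and number of commodities. It is optimal in two senses. On some networks, every control with shared speed limits loses a factor $\Omega(n^{1/M})$. Moreover, achieving a factor $n^{1/M-\delta}$ is NP-hard for every $\delta>0$, even against the best control with shared speed limits on the original network.

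## I. Introduction

The system-optimal Dynamic Traffic Assignment (DTA) problem goes back to [1]. With a single destination it is well understood. On the Cell Transmission Model (CTM) [2] it can be relaxed to a linear program [3]. For general concave demand and supply functions, the relaxation is convex and can be realized by speed limits, ramp metering, and routing [4].

With several destinations, vehicles that share a road must also share its delays. Carey [5] identified this first-in-first-out (FIFO) requirement as a source of non-convexity, and exact methods for it rely on branch-and-bound [6]. Recently, Sipione, Como, and Nilsson obtained a tight convex relaxation of the Multi-Commodity DTA (MC-DTA) [7] and of its version with fixed routing [8]. As they point out, their solution needs a separate speed limit for every commodity. It may hold the vehicles bound for one exit while the others in the same cell drive on, which a roadside sign cannot do. This leaves two questions. How much of the relaxed optimum survives when speed limits are shared? And can a good control with shared limits be computed efficiently?

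The closest results concern flows over time. When all demand is present at time zero, forbidding intermediate storage at most doubles the makespan [9], and this is tight [10]. The multi-commodity problem is weakly NP-hard [11], but it is a linear program of polynomial size when the horizon is polynomial. For online data transfers, logarithmically larger capacities suffice to match the optimal total flow time [12]. None of these results covers shared speed limits, and we know of no earlier approximation guarantee or inapproximability result for that problem.

In this paper, we answer both questions for the total travel time. Let $n$ be the number of entry lanes, as defined in Section II, and widen every road by a factor $\rho\in(M,M+1)$, with $M$ a positive integer. We prove the following.

1. A convex program yields a control that uses no speed limits at all and costs $O(n^{1/M})$ times the relaxed optimum of [7] (Theorem 1).
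2. On some networks, every control with shared speed limits costs $\Omega(n^{1/M})$ times that optimum (Theorem 2(i)).
3. Unless P = NP, no polynomial-time method attains a smaller exponent, even when the benchmark must also use shared limits (Theorem 2(ii)).

Thus an arbitrarily small capacity margin gives a ratio linear in $n$, and the exponent cannot improve before the capacity is doubled. We also show that the dependence on $n$ disappears if a small fraction of the trips may be turned away (Corollary 1).

Several ingredients have precedents. Averaging a flow in time to remove storage comes from [9]. A trade-off of the form $n^{1/M}$ appears in online scheduling with $M$ machines [13]. Blocking a resource with many short jobs follows [14], and the use of cliques and Ramsey's theorem against constant overload follows [15].

Section II presents the model. Section III gives the convex program and its guarantee, and Section IV proves the matching lower bounds. Section V contains an example.

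**Notation.** We write $(\xi)_+=\max\{\xi,0\}$. For $W>0$, let $K_W(t)=W^{-1}e^{-t/W}$ for $t\ge0$ and $K_W(t)=0$ for $t<0$.

## II. A Multi-Commodity CTM-Based Flow Network Model with Shared Speed Limits

### A. Multi-Commodity Flow Network Model

We use the model of [7]. The cells $\mathcal E$ are the edges of a directed multigraph, with disjoint sets $\mathcal O$ of on-ramps and $\mathcal S$ of off-ramps. Cells outside $\mathcal O$ are called *internal*. Commodity $k\in\mathcal K$ may use a set of cells $\mathcal E_k$, each of which lies on a path in $\mathcal E_k$ from $\mathcal O$ to $\mathcal S$. Its volume in cell $i$ is $x_i^k$, and it moves only between adjacent cells of $\mathcal E_k$.

The outflow of commodity $k$ from cell $i$ is limited by a demand $d_i^k(x_i^k)$. The total inflow to an internal cell is limited by a supply $s_i(w_i\cdot x_i)$, where $w_i$ is a vector of positive weights.

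**Assumption 1.**
(i) Each $d_i^k$ is concave and non-decreasing, with $d_i^k(0)=0$ and slope $v_i^k\in(0,1]$ at the origin.
(ii) Each $s_i$ is continuous and non-increasing, with $s_i(0)>0$. It is concave on an interval $[0,\hat x_i]$ and zero beyond it.

The bound $v_i^k\le1$ only fixes the unit of time.

Let $\mathcal Z_i$ be the set of flow vectors that cell $i$ can sustain. These are the vectors $z\ge0$, indexed by the commodities using $i$, for which some $\xi\ge0$ satisfies $z^k\le d_i^k(\xi^k)$ for all $k$ and, if $i$ is internal,
$$w_i\cdot\xi\le\hat x_i,\qquad \sum_k z^k\le s_i(w_i\cdot\xi).$$
This set is convex and is closed under decreasing coordinates.

Fix $c>0$ such that every $z\ge0$ with $\sum_kz^k\le c$ lies in $\mathcal Z_i$, for every $i$. The *number of entry lanes* is
$$n=\frac1c\sum_{j\text{ fed by an on-ramp}}s_j(0)\ \ge1 .$$

**Assumption 2.** There is $\kappa\ge1$ such that $d_i^k(\kappa z^k/v_i^k)\ge z^k$ for all $i$, $k$, and $z\in\mathcal Z_i$.

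In words, $\kappa$ bounds the ratio of the free-flow speed to the speed at capacity.

**Example 1.** The usual demand functions $\min\{v\xi,q\}$ have $\kappa=1$. If every internal cell has capacity $c=s_i(0)$ and no on-ramp has less, then $n$ is the number of cells fed by on-ramps.

### B. Controlled FIFO Dynamics

The network is empty at time $0$. It receives integrable inflows $\lambda_i^k(t)\ge0$ at the on-ramps, up to an integer horizon $T$. The controls are measurable turning ratios $R_{ij}^k(t)$ and factors $\alpha_i^k(t)\in[0,1]$. The dynamics are
$$\dot x_i^k=\lambda_i^k+\sum_jf_{ji}^k-z_i^k,\tag{1}$$
$$z_i^k=\gamma_i\,\alpha_i^k\,d_i^k(x_i^k),\qquad f_{ij}^k=R_{ij}^kz_i^k .\tag{2}$$
The FIFO factor $\gamma_i$ is the largest number in $[0,1]$ such that
$$\gamma_i\sum_{k,h}R_{hj}^k\alpha_h^kd_h^k(x_h^k)\le s_j(w_j\cdot x_j)$$
for every cell $j$ to which $i$ routes some commodity.

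**Definition 1.** A control has *shared speed limits* if $\alpha_i^k$ does not depend on $k$ in any internal cell. It has *no speed limits* if $\alpha_i^k\equiv1$ in all internal cells.

Routing and metering may still depend on the commodity. For metering this is automatic when each on-ramp serves one commodity, as it does in all our lower bounds. Section V considers shared meters.

**Definition 2.** For $\rho\ge1$, the *$\rho$-widened network* has demands $\rho\,d_i^k(\cdot/\rho)$ and supplies $\rho\,s_i(\cdot/\rho)$.

Widening multiplies the number of lanes by $\rho$. Up to a rescaling of volumes, it is the same as keeping the network and dividing $\lambda$ by $\rho$.

### C. Optimal Multi-Commodity Dynamic Traffic Assignment

The cost of a trajectory is its total travel time $\int_0^T\sum_{i,k}x_i^k\,dt$, which includes waiting at the on-ramps.

**Problem 1 (MC-DTA with shared speed limits).** Minimize the cost over the solutions of (1)–(2) on the $\rho$-widened network with shared speed limits. The infimum is denoted by $J_\rho$.

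**Problem 2 (Relaxation of [7]).** On the original network, minimize the cost over non-negative $(x,f,z)$ that satisfy (1), $z_i^k=\sum_jf_{ij}^k$ for $i\notin\mathcal S$, and
$$z_i^k\le d_i^k(x_i^k),\qquad\sum_{k,j}f_{ji}^k\le s_i(w_i\cdot x_i).\tag{3}$$
The infimum is denoted by $\bar J$.

Solutions of (1)–(2) satisfy (3), so $\bar J\le J_1$. By [7], $\bar J$ is the optimal cost when speed limits may depend on the commodity.

## III. Convexification without Speed Limits

Fix an integer $M\ge1$ and $\rho>M$, and set
$$\eta=1-\frac M\rho,\qquad\rho'=\Big(1-\frac\eta2\Big)\rho,\qquad\theta_i^k=\frac{2\kappa}{\eta\,v_i^k},\qquad\varepsilon=\frac\eta{30}.$$

Without speed limits the outflow of an uncongested cell equals its demand, and this equality is not convex in general. We therefore optimize over *upper envelopes* of the flows, which may decrease only as fast as a cell can drain.

For $t=0,\dots,T-1$, the variables are release rates $b_i^k[t]\ge0$, which vanish outside $\mathcal O$, and envelopes $g_{ij}^k[t]\ge0$ and $y_i^k[t]\ge0$ of $f_{ij}^k$ and $z_i^k$. We require $y_i^k=\sum_jg_{ij}^k$ for $i\notin\mathcal S$. Put
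$$a_i^k=b_i^k+\sum_jg_{ji}^k,\qquad P_i^k(t)=\int_0^t\big(\lambda_i^k(t')-b_i^k[\lfloor t'\rfloor]\big)\,dt' .$$
Here $a$ bounds the inflow of a cell, and $P$ is the volume that has not yet been released.

**Problem 3 (Envelope program).** Minimize $\int_0^T\sum_{i,k}P_i^k\,dt+\sum_{t,i,k}\theta_i^ky_i^k[t]$ subject to
$$\sum_{t'\le t}b_i^k[t']\le\int_0^t\lambda_i^k,\tag{4}$$
$$a_i^k[t]\le y_i^k[t],\qquad\theta_i^ky_i^k[t]+a_i^k[t]\le(1+\theta_i^k)\,y_i^k[t+1],\tag{5}$$
$$y_i[t]\in\rho'\mathcal Z_i .\tag{6}$$
The second inequality in (5) is omitted for $t=T-1$. The infimum is denoted by $\hat J$.

Problem 3 is a finite convex program of size polynomial in $|\mathcal E|$, $|\mathcal K|$, and $T$. For piecewise linear demand and supply functions it is a linear program.

**Proposition 1.** Every feasible point of Problem 3 yields a control with no speed limits on the $\rho$-widened network. Under this control $\gamma\equiv1$, and the cost is at most the objective value. In particular, $J_\rho\le\hat J$.

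*Proof.* We omit the index $k$ where possible. Let $D_i=\rho\,d_i(\cdot/\rho)$ and $\psi_i(y)=\min\{\xi:D_i(\xi)\ge y\}$.

Let $y=\rho'z>0$ be a coordinate of a vector in $\rho'\mathcal Z_i$. Assumption 2 gives $D_i(\rho\kappa z/v_i)\ge\rho z$. By concavity, the slope of $D_i$ on $[0,\psi_i(y)]$ is therefore at least
$$\frac{(\rho-\rho')z}{\rho\kappa z/v_i}=\frac1{\theta_i}.$$
In particular, $\psi_i(y)\le\theta_iy$.

On $[t,t+1)$ set $R_{ij}=g_{ij}[t]/y_i[t]$, with any admissible choice if $y_i[t]=0$. Consider the cooperative system
$$\dot\xi_i=b_i+\sum_jR_{ji}D_j(\xi_j)-D_i(\xi_i),\qquad\xi(0)=0 .$$
We claim that $\xi_i\le\psi_i(y_i[t])$ on $[t,t+1]$.

Suppose that this holds at time $t$. Since $a\le y$, the constant vector $\psi(y[t])$ is a supersolution. The bound thus holds throughout the step, and the inflow to cell $i$ is at most $a_i[t]$. Hence $\xi_i$ lies below the solution of $\dot\zeta=a_i[t]-D_i(\zeta)$ started at $\psi_i(y_i[t])$. By the slope bound, $D_i(\zeta)-a_i[t]$ decays exponentially at rate at least $1/\theta_i$. Since $e^{-1/\theta}\le\theta/(1+\theta)$, constraint (5) gives $D_i(\zeta(t+1))\le y_i[t+1]$. As $D_i$ is strictly increasing on the range of $\zeta$, the claim follows by induction.

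Next, let $i$ be internal and let $\xi'$ witness $y_i[t]/\rho'\in\mathcal Z_i$. Concavity of the demands gives $\xi_i\le\psi_i(y_i[t])\le\rho'\xi'$. Concavity of the supply then gives
$$\rho\,s_i(w_i\cdot\xi_i/\rho)\ \ge\ \rho's_i(w_i\cdot\xi')+(\rho-\rho')s_i(0)\ >\ \sum_ky_i^k[t].$$
So no supply constraint is ever active.

Finally, set $x=\xi+P$, and note that $P\ge0$ by (4). Meter each on-ramp with $\alpha_i=D_i(\xi_i)/D_i(x_i)\le1$, where $0/0=0$. Then $x$ solves (1)–(2) with $\gamma\equiv1$. It is the only solution, because the supply inequalities are strict. The cost bound follows from $\xi_i\le\theta_iy_i$. ∎

It remains to turn a feasible point $(x,f,z)$ of Problem 2, of cost $J$, into a cheap feasible point of Problem 3. We first decompose it into trips.

Create mass at rate $\lambda$. Let it jump from $i$ to $j$ at rate $f_{ij}^k/x_i^k$, and let it leave an off-ramp at rate $z_i^k/x_i^k$. These rates are at most $1$, and $x$ solves the forward equation of the resulting Markov process. We thus obtain a finite measure on trips whose occupancies are $x$ and whose flows are $f$ and $z$. Let $\mu$ be its restriction to the trips completed by time $T$.

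For a completed trip, let $t_0$ be the time at which it leaves its on-ramp, and let $t_1$ be the time at which it leaves the network. Let $\pi$ be its path with loops erased. Define
$$r=\lceil t_0\rceil,\qquad L=t_1-t_0+\sum_{i\in\pi}(1+\theta_i^k),\qquad W_0=L/\varepsilon .$$
Since $z_i^k\le v_i^kx_i^k$ and $\theta_i^k\ge1$,
$$\int L\,d\mu\le J+2\sum_{i,k}\theta_i^k\int_0^Tz_i^k\,dt\le\frac{5\kappa}{\eta}J.\tag{7}$$

We will release each trip gradually, with profile $K_W(t-r)$ for some spread $W\ge W_0$. Call a function $W:\mathbb R\to(0,\infty)$ *slowly varying* if it is $\varepsilon$-Lipschitz and
$$W(t)\ge W(r)\,e^{-\varepsilon|t-r|/W(r)}\quad\text{for all }t,r.\tag{8}$$
Trips that follow one slowly varying spread fit into about one copy of the network.

**Lemma 1.** Let $W$ be slowly varying, and consider any set of trips with $W_0\le W(r)$. Fix a cell $i$ and a time $t$. Let $Y^k$ be the $\mu$-integral of $K_{W(r)}(t-r)$ over the trips in this set that belong to commodity $k$ and have $i\in\pi$. Then $Y\in(1+7\varepsilon)\mathcal Z_i$.

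*Proof.* Put $\omega=W(t)$. For a trip with $r\le t$, put $u=(t-r)/W(r)$. Slow variation gives $e^{-\varepsilon u}\le W(r)/\omega\le e^{\varepsilon u}$, and hence
$$K_{W(r)}(t-r)\le e^{-(1-\varepsilon)u}/\omega .$$
Every $t'\in[t_0,t_1]$ satisfies $|t'-r|\le L\le\varepsilon W(r)$. Therefore
$$-2\varepsilon\le(t-t')/\omega\le h(u):=(u+\varepsilon)e^{\varepsilon u}.$$

Define $\Psi=0$ on $(-\infty,-2\varepsilon)$, $\Psi=1$ on $[-2\varepsilon,\varepsilon]$, and $\Psi(h(u))=e^{-(1-\varepsilon)u}$ for $u\ge0$. This function is non-increasing on $[-2\varepsilon,\infty)$, so
$$K_{W(r)}(t-r)\le\omega^{-1}\Psi\big((t-t')/\omega\big)\quad\text{for all }t'\in[t_0,t_1].\tag{9}$$
Moreover,
$$\int\Psi=3\varepsilon+\int_0^\infty(1+\varepsilon^2+\varepsilon u)e^{-(1-2\varepsilon)u}\,du\le1+7\varepsilon .$$

Extend $(x,f,z)$ by zero outside $[0,T]$. Let $\langle\cdot\rangle$ denote the average over $t'$ with density proportional to the right side of (9). Apply (9) at a time when the trip leaves $i$. By (3) and Jensen's inequality,
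$$\frac{Y^k}{1+7\varepsilon}\le\langle z_i^k\rangle\le d_i^k(\langle x_i^k\rangle).$$
If $i$ is internal, apply (9) also at a time when the trip enters $i$. This gives
$$\frac{\sum_kY^k}{1+7\varepsilon}\le\Big\langle\sum_{k,j}f_{ji}^k\Big\rangle\le s_i(w_i\cdot\langle x_i\rangle).$$
Here we used $w_i\cdot x_i\le\hat x_i$, which follows from (3). Thus $\langle x_i\rangle$ is the required witness. ∎

The values of $W_0$ may range over arbitrarily many scales, while only $M$ copies of the network are available. The next lemma finds a local cutoff such that all trips above it fit into the spare capacity of the narrowest cell.

**Lemma 2.** There is a function $\Phi$, either zero or slowly varying, with
$$c\int_{\mathbb R}\Phi\,dt=O(\varepsilon^{-2})\int W_0\,d\mu,\tag{10}$$
such that the *long* trips, namely those with $W_0>\Phi(r)$, satisfy
$$\int_{\rm long}K_{W_0}(t-r)\,d\mu\le2\varepsilon c\quad\text{for all }t.\tag{11}$$

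*Proof.* Call a pair $(t,\omega)$ with $\omega>0$ *heavy* if $\int_{W_0\ge\omega}K_{W_0}(t-r)\,d\mu>\varepsilon c$. Since $W_0$ is bounded, so are the heavy values of $\omega$. Define
$$\Phi(t')=\sup_{(t,\omega)\text{ heavy}}2\omega\,e^{-\varepsilon|t'-t|/(2\omega)},$$
with $\Phi=0$ if no pair is heavy. Each function under the supremum is slowly varying. This property passes to the supremum, because the right side of (8) is continuous and increasing in $W(r)$.

To prove (10), let $G(t)=\int W_0K_{W_0}(t-r)\,d\mu$, so that $\int G=\int W_0\,d\mu$. If $(t,\omega)$ is heavy, then $G\ge\varepsilon c\,\omega/e$ on $[t,t+\omega]$.

By the Vitali covering lemma, there are disjoint heavy intervals $[t_\nu,t_\nu+\omega_\nu]$ such that every heavy interval $[t,t+\omega]$ meets one of them with $\omega\le2\omega_\nu$. In that case $|t-t_\nu|\le2\omega_\nu$. Hence
$$\Phi(t')\le\sum_\nu4e^{\varepsilon}\omega_\nu\,e^{-\varepsilon|t'-t_\nu|/(4\omega_\nu)},$$
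and $\int\Phi=O(\varepsilon^{-1})\sum_\nu\omega_\nu^2$. Disjointness gives $\varepsilon c\sum_\nu\omega_\nu^2\le e\int G$, which proves (10).

To prove (11), let $A<\infty$ be the supremum of its left side. Fix $t$, and let $\omega$ be the supremum of the heavy values at $t$, or $0$ if there are none. The trips with $W_0>\omega$ contribute at most $\varepsilon c$ at time $t$. A long trip with $W_0\le\omega$ and $r\le t$ satisfies
$$\omega>\Phi(r)\ge2\omega\,e^{-\varepsilon(t-r)/(2\omega)},$$
so $r\le t-\omega$. Its contribution at time $t$ is then at most $1/e$ times its contribution at time $t-\omega$. Thus $A\le\varepsilon c+A/e$, which proves (11). ∎

**Theorem 1.** Under Assumptions 1 and 2, for every integer $M\ge1$ and every $\rho>M$,
$$J_\rho\le\hat J\le\frac{C\kappa}{(1-M/\rho)^4}\;n^{1/M}\,\bar J,$$
where $C$ is an absolute constant.

*Proof.* Let $\Lambda=n^{1/M}$. Give each long trip the spread $W=W_0$. Give each other completed trip the smallest of the numbers $\Lambda^{-j}\Phi(r)$, $0\le j<M$, that is at least $W_0$.

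A trip of the second kind has $W\le\Lambda W_0+\Lambda^{1-M}\Phi(r)$. It also has $\Phi(r)\ge1$, and so $\Phi(r)\le2\Phi(t_0)$. By (3), trips leave the on-ramps at total rate at most $nc$. With (7) and (10), we obtain
$$\int W\,d\mu\le\Lambda\int W_0\,d\mu+2\Lambda^{1-M}nc\int\Phi=O(\kappa\eta^{-4}\Lambda)\,J.\tag{12}$$

Consider a trip with path $\pi=(i_1,\dots,i_h)$. Set
$$\beta_0=1,\qquad\beta_l=\frac{\beta_{l-1}}{1-(1+\theta_{i_l})/W}.$$
Since $\sum_l(1+\theta_{i_l})\le\varepsilon W$, we have $\beta_l\le1/(1-\varepsilon)$. Let the trip contribute
$$b_{i_1}[t]=(1-e^{-1/W})\,W K_W(t-r),\qquad y_{i_l}[t]=g_{i_li_{l+1}}[t]=\beta_lK_W(t-r),$$
with no $g$ for $l=h$. Integrate these contributions against $\mu$. Trips that were not completed are never released.

The releases of one trip sum to at most $1$ and start after its arrival, so (4) holds. We have $b_{i_1}[t]\le K_W(t-r)$, $\beta_{l-1}\le\beta_l$, and
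$$(1+\theta_{i_l})\beta_le^{-1/W}\ge(1+\theta_{i_l})\beta_l(1-1/W)=\theta_{i_l}\beta_l+\beta_{l-1}.$$
Hence (5) holds trip by trip.

If $\Phi\ne0$, each function $\Lambda^{-j}\Phi$ is slowly varying. Apply Lemma 1 to the $M$ corresponding classes of trips, and apply (11) to the long trips. This gives
$$y_i[t]\in\frac{M(1+7\varepsilon)+2\varepsilon}{1-\varepsilon}\,\mathcal Z_i\subseteq M\Big(1+\frac\eta2\Big)\mathcal Z_i\subseteq\rho'\mathcal Z_i,$$
which is (6).

A trip that was not completed adds to the objective exactly what it adds to $J$. A completed trip adds at most its original time on the on-ramp plus $W+2$ to the first term. It adds at most $4L$ to the second term. The objective is therefore at most $J+O(1)\int W\,d\mu$. Now use (12), let $J$ decrease to $\bar J$, and apply Proposition 1. ∎

Taking $M=\lceil\log_22n\rceil$ and $\rho=2M$ gives the ratio $O(\kappa)$. One can also remove $n$ without any widening.

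**Corollary 1.** For every $\delta\in(0,1)$, there are inflows $\lambda'\le\lambda$ that retain a fraction $1-\delta$ of the total volume and can be served on the original network, with no speed limits, at cost $O(\kappa\delta^{-3})\bar J$.

*Proof.* Take $M=1$, $\eta=\delta/2$, and $J\le2\bar J$. Let $X$ be the total volume, and put $W=2(\delta X)^{-1}\int W_0\,d\mu$. Discard the trips with $W_0>W$. By Markov's inequality their volume is at most $\delta X/2$. Give the other completed trips the constant spread $W$.

By Lemma 1, the construction above is feasible for the remaining inflows. Its cost is $O(J+XW)=O(\kappa\delta^{-3})\bar J$. Apply Proposition 1, and then divide all volumes and inflows by $\rho=1/(1-\delta/2)$. ∎

## IV. Tightness of the Approximation

We now show that neither shared speed limits nor another efficient algorithm can improve the exponent in Theorem 1. Fix $M\ge1$ and $1\le\rho<M+1$. Let $p$ be a prime that is large enough in terms of $M$ and $\rho$, and let $B=p^4$. In this section, implied constants depend only on $M$ unless stated otherwise, and the auxiliary symbols of Section III are reused.

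The construction sends $M+1$ streams, each on its own time scale, through common cells. With commodity-dependent limits the streams can take turns. With shared limits they can do so if a given graph has a proper colouring with few colours. If the graph is far from having one, then either they collide or one of them builds a long queue.

### A. The Network

The construction has three inputs:

- a graph $H$ with vertex set $V$, where $|V|=N$;
- a power $q\ge B$ of $p$;
- a positive multiple $m$ of $q^8$.

Let $\mathcal C=\mathbb F_p^{\log_pq}$, with its dot product and a fixed ordering. Its $q$ elements serve both as *colours* $a$ and as *stages* $j$.

All demands are $d(\xi)=\xi$ and all weights are $1$. An internal cell is either *short*, with supply $\min\{1,(2-\xi)_+\}$, or a *buffer*, with supply $\min\{1,(q^2T+1-\xi)_+\}$.

Each commodity has its own on-ramp and its own short off-ramp, and may use only one route. The cells named below have pairwise distinct end nodes inside the network. Two named cells that are consecutive on some route are joined by one short *connector*.

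We define *gates* of levels $0,\dots,M$. Each gate has its own commodities, and a *main line* through which other traffic can pass.

A gate of level $0$ has one short cell as its main line. It has one commodity, which crosses that cell.

A gate of level $l\ge1$ consists of the following parts.

- For each $(v,j,e)\in V\times\mathcal C\times\mathbb F_p$, there is a *block* $(v,j,e)$. It consists of $m$ gates of level $l-1$ with their main lines in series. The main line of the new gate traverses all blocks in order of increasing $j$.
- For each $(v,b)\in V\times\mathbb F_p$, there is a *corridor* of $q$ buffers $(v,b,j)$, $j\in\mathcal C$.
- For each $B$-clique $Q$ of $H$ and each $(b,a)\in\mathbb F_p\times\mathcal C$, there is a short *clique cell* $(Q,b,a)$.
- For each corridor $(v,b)$ and colour $a$, there is a commodity $(v,b,a)$. It first crosses the clique cells $(Q,b,a)$ with $v\in Q$, in a fixed order of the cliques. Then, for each stage $j$ in turn, it crosses buffer $(v,b,j)$ and block $(v,j,b+a\cdot j)$.

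The network is one gate of level $M$. It is acyclic and has $c=\kappa=1$. There are $(Nqpm)^{M-l}$ gates of level $l$, and each gate of positive level adds $O(N^{B+1}qpm)$ cells. Hence
$$m^M\le n\le|\mathcal E|=O\big(N^B(Nqpm)^M\big).\tag{13}$$

Set $\tau_l=q^3|\mathcal E|\,m^l$ and $T=\tau_M$. A gate of level $l$ has *windows* of length $\tau_l$, defined recursively. The top gate has the single window $[0,T)$. For a gate of level $l\ge1$, call $[i\tau_{l-1},(i+1)\tau_{l-1})$ a *slot* with *label* $i\bmod p$. The windows of the gates in its block $(v,j,e)$ are the slots with label $e$ that lie inside its own windows.

A commodity of level $0$ has inflow $1-1/p$ during the first $(1-1/p)\tau_0$ time units of each window of its gate. A commodity of level $l\ge1$ has inflow $(1-4/p)(q-1)/q^2$ during the first $(1-1/q)\tau_l$ time units of each window. All other inflows are zero. Thus a corridor receives a volume between $(1-6/p)\tau_l$ and $\tau_l$ per window.

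### B. Colourable Graphs

**Proposition 2.** There is a constant $C_M$ such that, with $Z=C_M(Nq)^{M+7}T^2/m$:

(i) $\bar J\le Z$ for every graph $H$;

(ii) $J_1\le Z$ if $H$ has a proper colouring with $q$ colours.

*Proof.* Fix any map $\mathrm{col}:V\to\mathcal C$. We define a control with shared limits and study the linear dynamics obtained by setting $\gamma\equiv1$. In these dynamics vehicles move independently. We then check the supply constraints.

*The control.* Set $\alpha=1$ in short cells and at the on-ramps of level $0$. Consider a gate of level $l\ge1$ and write $\tau=\tau_{l-1}$. Divide time into *phases* of $q^6$ slots and *cycles* of $q$ phases. Index the phases of each cycle by $\mathcal C$. In phase $i$, the *current colour* of $v$ is $\mathrm{col}(v)+i$.

The vehicles of $(v,b,a)$ that arrive in one cycle are released in the next cycle, which lies in the same window. They are released at rate $1-4/p$ during the first $q^6-q^5$ slots of the phase in which $a$ is current for $v$. As in Proposition 1, metering makes the on-ramp act as an uncontrolled cell fed by these releases.

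In buffer $(v,b,j)$ set $\alpha=\chi/(q^2\tau)$. Here $\chi=0$ in the slots with labels $e-1$ and $e$, where $e=b+a\cdot j$ and $a$ is the current colour of $v$. In all other slots $\chi=1$.

*Buffers.* Let $\sigma=1-2/p$. On an interval of length $\Delta$, the integral of $\chi$ is within $4\tau$ of $\sigma\Delta$. A vehicle therefore stays in a buffer for longer than $\Delta$ with probability at most
$$e^{4/q^2}\,e^{-\sigma\Delta/(q^2\tau)}.\tag{14}$$

Suppose that a buffer receives at most $F(\sigma\Delta+4\tau)$ on every interval of length $\Delta$. Integrating (14) by parts bounds its volume by
$$e^{4/q^2}F(q^2+4)\tau\le F'q^2\tau,\qquad F'=e^{8/q^2}F .$$
Its outflow is then at most $F'\chi$.

All commodities of a corridor cross the same number of short cells before the next buffer. The inflow of that buffer is thus the convolution of this outflow with a probability density, and it satisfies the same hypothesis with $F'$. For the same reason, the first buffer has inflow at most $1-4/p$, so we may start from $F=(1-4/p)/\sigma$.

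It follows that every buffer has volume at most $q^2\tau$, and inflow and outflow at most
$$e^{8/q}\,\frac{1-4/p}{1-2/p}\le1-\frac1p.\tag{15}$$

*Old vehicles.* By (14), the time from release to exit is stochastically dominated by a variable with second moment $O(q^6\tau^2)$. Call a vehicle *old* if it was released at least $q^5\tau/2$ time units ago, and *young* otherwise. A corridor releases vehicles at rate at most $1$. By Chebyshev's inequality, its old vehicles have total volume $O(q\tau)$, so they leave its buffers at rate $O(1/q)$.

Young vehicles always have the current colour. There are none outside the windows of the gate, and none in the last slot of a phase.

*Cells of level $0$.* At any time, young vehicles are sent towards block $(v,j,e)$ from only one corridor, namely the one with $b=e-a\cdot j$. By (15), the total rate towards the block is at most $1-1/p+O(p/q)$.

Suppose that $t$ lies outside the windows of the gate, or in a slot with label $e$. Then no young vehicle is sent towards the block during $[t-\tau,t]$. The inflow of the gate's commodities to a main-line cell of the block is the convolution of the rate towards the block with a density of mean at most $|\mathcal E|\le\tau/q$. This inflow is therefore $O(p/q)$ at such times $t$, and at most $1-1/p+O(p/q)$ at all times.

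Likewise, a commodity of level $0$ enters its cell at rate at most $1-1/p$, and at rate $O(p/q)$ outside its windows.

Now fix a cell of level $0$. Let $A_l$ be the union of the windows of the level-$l$ gate that contains it, so that
$$\emptyset=A_{-1}\subseteq A_0\subseteq\dots\subseteq A_M .$$
Level $l$ contributes $O(p/q)$ to the inflow of the cell unless $t\in A_l\setminus A_{l-1}$. These sets are disjoint, so the total inflow is at most $1-1/p+O(p/q)\le1$.

*Cost.* Level $l$ has $(Nqm^2)^{M-l}$ pairs of a gate and one of its windows. Each pair brings a volume of at most $Np\tau_l$, or at most $\tau_0$ if $l=0$. The mean time from arrival to exit is $O(q^7\tau_l/m)$. Summing over the levels gives a cost of at most $Z$.

*Proof of (ii).* Let $\mathrm{col}$ be a proper colouring. The vertices of a clique then have distinct current colours. A clique cell thus receives young vehicles at rate at most $1-4/p$. By Markov's inequality, it receives old vehicles at rate at most $2B|\mathcal E|/(q^5\tau)\le1/q$.

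Connectors and off-ramps receive part of the outflow of one preceding cell. Hence every short cell has inflow at most $1$, and so volume at most $1$. All supplies equal $1$ along the trajectory, which therefore solves (1)–(2).

*Proof of (i).* Average the linear trajectories over all maps $\mathrm{col}$. Each commodity of positive level is now released at rate at most $1/q$. Clique cells and the connectors after them therefore have inflow and volume at most $B/q\le1$. All other bounds above hold for every map and are preserved by averaging. The average is thus feasible for Problem 2. ∎

### C. Dense Graphs

Call $H$ *dense* if there is a nonempty set $U\subseteq V$ such that every subset of $U$ with more than $|U|/(qp^2)$ vertices contains a $B$-clique. Assume that $H$ is dense. Fix any trajectory with shared speed limits on the $\rho$-widened network.

A window of a gate of level $l$ is *late* if, at its end, the commodities of that gate have total volume greater than $\tau_l/p$. The next lemma shows that, unless it is late, a gate cannot keep its traffic out of the windows of its blocks.

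**Lemma 3.** Let $I=[t_0,t_1)$ be a window of a gate of level $l\ge1$ that is not late. Let $X_{v,b}$ be the volume sent during $I$ from the buffers of corridor $(v,b)$ towards blocks that are, at that moment, in one of their windows. Then
$$\sum_{v\in U}\sum_{b\in\mathbb F_p}X_{v,b}\ge\big(1-O(1/p)\big)\,|U|\,q\,\tau_l .$$

*Proof.* Each internal cell has inflow at most $\rho$, and all short cells together hold at most $S=2\rho|\mathcal E|$.

*The colours are mixed.* Let $A_{v,b}^a(t)$ be the cumulative inflow of commodity $(v,b,a)$ to its first buffer, extended by zero to $t<0$. Put
$$u_{v,b}^a(t)=\frac{A_{v,b}^a(t)-A_{v,b}^a(t-S)}{S}.$$
Then $\sum_au_{v,b}^a\le\rho$. For every $B$-clique $Q$ we also have $\sum_{v\in Q}u_{v,b}^a\le\rho+1$. Indeed, each vehicle counted in this sum either entered $(Q,b,a)$ during $[t-S,t]$ or was in a short cell at time $t-S$.

Thus, for fixed $t$, $b$, and $a$, the vertices with $u_{v,b}^a(t)>(\rho+1)/B$ contain no $B$-clique. At most $|U|/(qp^2)$ of them lie in $U$. Taking the union over $a$, we see that all but $|U|/p^2$ vertices of $U$ satisfy $\|u_{v,b}(t)\|_2\le(\rho+1)/\sqrt B$. The others satisfy $\|u_{v,b}(t)\|_2\le\rho$. Therefore
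$$\sum_{v\in U}\|u_{v,b}(t)\|_2=O(|U|/p^2).\tag{16}$$

*Removing the short cells.* Fix a corridor and omit the indices $v,b$. Since speed limits are shared, all commodities leave buffer $j$ at the same rate $\beta_j=\gamma\alpha$ per unit of volume. A cumulative inflow $A$ thus produces the cumulative outflow
$$t\mapsto\int_0^tA(r)\,\beta_j(r)\,e^{-\int_r^t\beta_j}\,dr .$$
This map does not increase distances in the supremum norm.

Consider an *ideal corridor* that has the same rates $\beta_j$, has its buffers directly in series, and has inflows $u^a$. Its cumulative inflows are within $\rho S$ of the true ones, and each passage between buffers adds an error of at most $S$. For each colour and buffer, the true and ideal cumulative outflows therefore differ by at most
$$(\rho+q)S=O(\tau_0/q^2).\tag{17}$$

*Orthogonality.* Consider a vehicle that enters the ideal corridor at time $r$. Let $\nu_r(j,e)$ be the probability that it leaves buffer $j$ during a slot of $I$ with label $e$. This probability does not depend on the colour. Summing (17) over colours, stages, and slots gives
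$$X\ge\int_I\sum_au^a(r)\sum_j\nu_r(j,b+a\cdot j)\,dr-O(\tau_l/p).$$

Define $\phi_a(j,e)=\mathbf 1[e=b+a\cdot j]-1/p$. Two distinct colours $a,a'$ satisfy $a\cdot j=a'\cdot j$ for exactly $q/p$ stages. The vectors $\phi_a$ are therefore orthogonal, and $\|\phi_a\|_2^2\le q$. Also, $\|\nu_r\|_2^2\le q$. The integrand above equals
$$\frac1p\sum_au^a\sum_{j,e}\nu_r(j,e)+\Big\langle\sum_au^a\phi_a,\ \nu_r\Big\rangle,$$
and the last term is at least $-q\|u(r)\|_2$.

For fixed $j$, the integral $\int_I\sum_au^a\sum_e\nu_r(j,e)\,dr$ is the ideal volume that enters during $I$ and leaves buffer $j$ by time $t_1$. This is at least the ideal cumulative outflow of that buffer at $t_1$ minus the ideal cumulative inflow of the corridor at $t_0$. The corridor receives at least $(1-6/p)\tau_l$ during $I$, and $I$ is not late. By (17), the integral is therefore at least $(1-O(1/p))\tau_l$. Hence
$$X_{v,b}\ge\big(1-O(1/p)\big)\frac{q\tau_l}{p}-q\int_I\|u_{v,b}(r)\|_2\,dr .$$
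Sum over $v\in U$ and $b\in\mathbb F_p$, and use (16). ∎

**Proposition 3.** If $H$ is dense, then $J_\rho\ge T^2/(2Np^4)$.

*Proof.* We descend through the levels at random. Let $(\Gamma_M,I_M)$ be the top gate and its window. Given $(\Gamma_l,I_l)$, choose independently and uniformly a vertex $v\in U$, a stage $j$, and a slot $I_{l-1}$ of $I_l$. Then choose $\Gamma_{l-1}$ uniformly in block $(v,j,e)$, where $e$ is the label of the slot.

Let $Y_l\ge0$ be the volume of the commodities of $\Gamma_l$ that enters the main-line cell of $\Gamma_0$ during $I_0$, divided by $\tau_0$. The supply constraint gives
$$\sum_{l=0}^MY_l\le\rho.\tag{18}$$

If $(\Gamma_0,I_0)$ is not late, then $Y_0\ge(1-1/p)^2-1/p$.

For $l\ge1$, the volume $\tau_0Y_l$ is at least the volume sent towards the chosen block during $I_0$, minus $S$. Given the choices made at level $l$, the interval $I_0$ is uniform among the consecutive intervals of length $\tau_0$ that make up $I_{l-1}$. So if $(\Gamma_l,I_l)$ is not late, Lemma 3 gives
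$$\mathbb E\,[\,Y_l\mid\Gamma_l,I_l\,]\ge\frac{\sum_{v\in U,\,b}X_{v,b}}{|U|\,q\,\tau_l}-\frac S{\tau_0}\ge1-O(1/p).$$

Suppose that every level were late with probability less than $1/p$. Then (18) would give $\rho\ge M+1-O(1/p)$, which is false for large $p$. Hence some level $l$ is late with probability at least $1/p$. The pair $(\Gamma_l,I_l)$ is uniform on a set of at least $m^{2(M-l)}$ pairs, so at least $m^{2(M-l)}/p$ pairs are late.

The volume of the commodities of one gate grows at rate at most $Np$. During a late window these commodities therefore cost at least $(\tau_l/p)^2/(2Np)$. Different pairs account for disjoint parts of the total cost. Since $m^{M-l}\tau_l=T$, the claim follows. ∎

### D. The Lower Bound

We use the hardness of graph colouring in its gap form [16], [17]. For every $\delta'>0$, it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^{\delta'}$ from those of chromatic number at least $N^{1-\delta'}$.

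**Theorem 2.** Let $M\ge1$ be an integer and let $1\le\rho<M+1$.

(i) There are a constant $c_0>0$ and instances with arbitrarily large $n$ such that
$$J_\rho\ge c_0\,|\mathcal E|^{1/M}\bar J\ge c_0\,n^{1/M}\bar J .$$

(ii) For every $\delta\in(0,1/M)$, it is NP-hard, given an instance and a number $Z$, to distinguish $J_1\le Z$ from $J_\rho>|\mathcal E|^{1/M-\delta}Z$.

Both statements hold for acyclic networks with $n\le|\mathcal E|$, identical linear demands, unit capacities, fixed routes, one commodity per on-ramp, and a horizon polynomial in $|\mathcal E|$.

*Proof.* For dense $H$, Propositions 2 and 3 give
$$J_\rho/Z=\Omega\big(m/(Nq)^{M+8}\big).\tag{19}$$

(i) Take $q=p^4$, and let $H$ be the complete graph on $N=p^{10}$ vertices. It is dense with $U=V$. Now let $m$ grow. We have $\bar J\le Z$ by Proposition 2(i). By (13), $m\ge c_1|\mathcal E|^{1/M}$ for some $c_1>0$ depending on $M$ and $\rho$. The claim follows from (19).

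(ii) Take $\delta'=1/(3B)$, and let $q$ be the least power of $p$ that is at least $\max\{B,N^{\delta'}\}$. If the chromatic number of $H$ is at most $N^{\delta'}$, then $J_1\le Z$ by Proposition 2(ii).

Suppose that $H$ is not dense. Then every nonempty $U\subseteq V$ has a subset of size $h>|U|/(qp^2)$ with no $B$-clique. If this subset has independence number $\iota$, the Erdős–Szekeres bound on Ramsey numbers gives
$$h<\binom{\iota+B-1}{B-1}\le(2\iota)^B .$$
So $U$ contains an independent set of size at least $|U|\,N^{1/B-1}/(2qp^2)$. Removing such sets repeatedly colours $H$ with at most
$$1+2qp^2N^{1-1/B}\ln N$$
colours, which is less than $N^{1-\delta'}$ for large $N$. Hence large graphs of chromatic number at least $N^{1-\delta'}$ are dense and satisfy (19).

Finally, take $m=q^8N^g$ for a constant integer $g$. The instance is built in polynomial time. If $g$ is large enough, (13) shows that the ratio in (19) exceeds $|\mathcal E|^{1/M-\delta}$ for large $N$. ∎

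Since the routes are fixed, Theorem 2 also applies to the Freeway Network Control problem of [8]. Moreover, gates of the same level are disjoint, so their commodities with the same name can be merged. Statement (i) therefore holds with a number of commodities that depends only on $M$ and $\rho$.

Theorems 1 and 2, together with $\bar J\le J_1$, give the result announced in the introduction.

**Corollary 2.** Fix a rational $\rho$ with $M<\rho<M+1$. Consider instances with rational piecewise linear data, $\kappa=1$, and $T$ given in unary. The worst ratio $J_\rho/\bar J$ over instances with at most $n$ entry lanes is $\Theta(n^{1/M})$. A control of cost $O(n^{1/M})J_1$ on the widened network, with no speed limits, is obtained by linear programming. Unless P = NP, no polynomial-time algorithm computes a value between $J_\rho$ and $n^{1/M-\delta}J_1$ on all such instances, for any $\delta>0$.

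## V. An Analytical Example

Theorem 1 lets an on-ramp meter its commodities separately. A single diverge junction shows that this freedom cannot be dropped.

Let one on-ramp feed two off-ramps, with supplies $\min\{1,(2-\xi)_+\}$ and $\min\{m^2,(2m^2-\xi)_+\}$. Let all demands be $d(\xi)=\xi$, so that $n=m^2+1$. During $[0,1]$, volumes $m$ and $m^2$ arrive at constant rates, bound for the first and the second off-ramp respectively. Let $T=m+2$. Releasing the two commodities at rates $1$ and $m^2$ shows that $\bar J=O(m^2)$.

With one meter for both commodities, the queue keeps the composition $1:m$. On the widened network it then drains at rate at most $\rho(m+1)$. For fixed $\rho$ the cost is $\Omega(m^3)$, and the ratio to $\bar J$ is $\Omega(\sqrt n)$. Thus, if vehicles cannot be separated at the entrance either, no constant widening brings the exponent below $1/2$.

## VI. Conclusions

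For every non-integer widening factor $\rho>1$, we determined the worst-case cost of shared speed limits in the MC-DTA problem and the best exponent attainable in polynomial time. Both exponents equal $1/\lfloor\rho\rfloor$, and a convex program that uses only ramp metering and routing attains them. The commodity-dependent speed limits of [7] are therefore essential to the tractability of the exact problem, unless P = NP.

Our results concern the total travel time from an empty network, and the lower bounds use some cells with large storage. Three cases remain open: integer values of $\rho$, networks whose cells all have bounded storage, and the complexity for a fixed number of commodities.

## References

[1] D. K. Merchant and G. L. Nemhauser, "A model and an algorithm for the dynamic traffic assignment problems," *Transportation Science*, vol. 12, 1978.

[2] C. F. Daganzo, "The cell transmission model, part II: Network traffic," *Transportation Research Part B*, vol. 29, 1995.

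[3] A. K. Ziliaskopoulos, "A linear programming model for the single destination system optimum dynamic traffic assignment problem," *Transportation Science*, vol. 34, 2000.

[4] G. Como, E. Lovisari, and K. Savla, "Convexity and robustness of dynamic traffic assignment and freeway network control," *Transportation Research Part B*, vol. 91, 2016.

[5] M. Carey, "Nonconvexity of the dynamic traffic assignment problem," *Transportation Research Part B*, vol. 26, 1992.

[6] J. Long and W. Y. Szeto, "Link-based system optimum dynamic traffic assignment problems in general networks," *Operations Research*, vol. 67, 2019.

[7] D. Sipione, G. Como, and G. Nilsson, "A convex formulation of the multi-commodity dynamic traffic assignment," arXiv:2603.17981, 2026.

[8] D. Sipione, G. Como, and G. Nilsson, "On convexity of optimal multi-commodity freeway network control," arXiv:2512.19827, 2025.

[9] L. Fleischer and M. Skutella, "Quickest flows over time," *SIAM Journal on Computing*, vol. 36, 2007.

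[10] M. Groß and M. Skutella, "A tight bound on the speed-up through storage for quickest multi-commodity flows," arXiv:1406.4799, 2014.

[11] A. Hall, S. Hippler, and M. Skutella, "Multicommodity flows over time: Efficient algorithms and complexity," *Theoretical Computer Science*, vol. 379, 2007.

[12] A. Goel, M. R. Henzinger, S. Plotkin, and É. Tardos, "Scheduling data transfers in a network and the set scheduling problem," *Journal of Algorithms*, vol. 48, 2003.

[13] L. Epstein and R. van Stee, "New results on flow time with resource augmentation," CWI Report SEN-R0028, 2000.

[14] H. Kellerer, T. Tautenhahn, and G. J. Woeginger, "Approximability and nonapproximability results for minimizing total flow time on a single machine," *SIAM Journal on Computing*, vol. 28, 1999.

[15] C. Chekuri and S. Khanna, "On multidimensional packing problems," *SIAM Journal on Computing*, vol. 33, 2004.

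[16] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *Journal of Computer and System Sciences*, vol. 57, 1998.

[17] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.
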